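# The Price of an Irregular Sampling Design in Nonparametric Prediction for Spatial Dependent Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the label at an unsampled site can be predicted from one realization of a stationary spatio-functional field, as a function of the fixed design and of the strength of the dependence. The benchmark is the best kernel classifier that sees the curve at the site and the data at $k$ neighbors. Suppose that there are of order $\hat n$ sites in dimension $N$, that maximal correlations decay with exponent $\theta\ge0$, and that the field has Hölder exponent $a$. On a complete grid the minimax excess risk is of order $\hat n^{-1/2}$, even with no mixing assumption. On almost every grid with missing or displaced sites it is $\hat n^{-\beta}$ up to logarithms, where

$$\beta=\min\Big\{\frac1{2+D},\ \frac{1+2\theta/N}{4+D}\Big\}.$$

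Here $D=0$ for missing sites and $D=kN/a$ for displaced sites. Thus the rate for finitely dependent fields is attainable exactly when $\theta\ge N/(2+D)$. Without mixing, losing any fixed proportion of the grid at random changes $\hat n^{-1/2}$ into $\hat n^{-1/4}$. A predictor with two kernels attains the exponent $\beta$. Its second kernel compares the shapes of neighborhoods.

***Key words*:** Functional dependent data; Fixed design; Minimax rate; Non-parametric prediction; Supervised classification.

## 1. Introduction

Functional data analysis treats each observation as a curve (Ferraty & Vieu, 2006), and in ecology and the environmental sciences the curves are attached to places. A marine survey, for instance, records a temperature profile and the presence of a species at each station. One then wishes to decide on presence at a station where only the profile is known. Such surveys are planned on a grid, but some stations are missed and others are displaced.

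Kernel prediction for random fields goes back to Biau & Cadre (2004). Ternynck (2014) and Dabo-Niang et al. (2016) used a second kernel on the sites, and Younso (2017) studied spatial classification. Ndiaye et al. (2022) treated prediction and classification with functional covariates on a fixed rectangular design, for mixing coefficients that decay with an exponent $\theta>4N$. Recently, Bouka (2026) obtained rates for functional nearest-neighbor regression on a lattice under short- and long-range dependence.

The rates in this literature concern the estimation of the regression function. The quantity of practical interest is the error made at the unsampled site. The two differ, because the response at that site depends on the sample used for estimation.

Several other lines of work bear on this difference. For time series, Mohri & Rostamizadeh (2010) and Agarwal & Duchi (2013) bound prediction risks under mixing. Morvai et al. (1996) obtain consistency without mixing and without rates, and Cohen et al. (2007) study sequential prediction along scans of a complete lattice. For Gaussian fields, Siviero et al. (2024) bound the excess risk of plug-in kriging learned on a regular grid, and Bachoc (2014) studies how perturbing a grid affects parametric covariance estimation. We know of no earlier result giving the minimax prediction risk as a function of both the design and the mixing rate.

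In this work we find that risk for complete, thinned and perturbed grids. On the complete grid, mixing turns out to be unnecessary. On the other two there is a sharp critical mixing exponent, at most $N/2$. Below it, prediction is polynomially harder than estimation.

The main step is the lower bound. We construct fields whose dependence is tuned to the design, so that the missing label is essentially independent of the whole sample, although its mean can be estimated accurately. The construction uses positive definite functions that vanish on a prescribed set, which are classical in the theory of van der Corput sets (Kamae & Mendès France, 1978). Their square-root behavior on random sets appears in Matolcsi & Ruzsa (2014), and for random graphs in Juhász (1982). Our contribution is to turn this phenomenon into a sharp statistical bound under constraints on mixing and smoothness.

## 2. Model and Predictor

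Let $N\ge2$ and let $|\cdot|$ be the maximum norm on $\mathbb R^N$. We consider a field $Z_t=(X_t,Y_t)$, $t\in\mathbb R^N$. The label $Y_t$ belongs to $\{-1,1\}$ and the covariate $X_t$ to a separable semi-metric space $(\mathcal E,d)$.

The target site is $s_0=0$. Fix a set $J\subset\mathbb Z^N\setminus\{0\}$ of $k\ge0$ neighbors, and put $J_0=J\cup\{0\}$ and $j^*=\max_{j\in J_0}|j|$. We suppose that $\mathcal E$ contains $2^k$ points at positive mutual distances. Three designs $(s_i)_{i\in\mathbb Z^N\setminus\{0\}}$ are considered.

- **(C) Complete grid.** $s_i=i$, and every site is retained.
- **(T) Thinned grid.** $s_i=i$. The sites of $J$ are retained. The others are retained independently with probability $p\in(0,1)$.
- **(P) Perturbed grid.** $s_i=i+U_i$, where the $U_i$ are independent and uniform on $[-\epsilon,\epsilon]^N$, with $0<\epsilon\le1/8$. Every site is retained. We put $U_0=0$.

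The design is drawn once and is then fixed and known. Let $\mathcal O_n$ be the set of retained sites $s_i$ with $0<|i|\le n$, and let $\hat n=n^N$. The data are $X_0$ and $(Z_s)_{s\in\mathcal O_n}$.

A *rule* is any measurable function $g$ of the data with values in $[-1,1]$. It predicts the label $1$ with probability $(1+g)/2$, so its probability of error is $(1-\mathbb E[Y_0g])/2$.

The *window* at index $i$ is

$$V_i=\big(X_{s_i},(Z_{s_{i+j}})_{j\in J}\big).$$

The distance between two windows is the sum of the distances between their coordinates. Let $K_1$ be a kernel on windows with $K_1(v,v)\le1$. We assume that it is strictly positive definite on points at positive distance, and that $\Phi(v)=K_1(v,\cdot)$ is a Lipschitz map into its reproducing kernel Hilbert space. For a fixed $B>0$, the benchmark class is the closed convex set

$$\mathcal H=\{h:\ \|h\|\le B,\ \sup_v|h(v)|\le1\}.$$

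One example is the Gaussian kernel with $\mathcal E=L^2[0,1]$. In another, $d$ only records whether two curves lie in the same cell of a finite partition, and $B$ is large. Then $\mathcal H$ contains the Bayes rule based on the quantized window. The case $k=0$ is the usual classification of $Y_0$ from $X_0$.

For a law $P$ and a class of laws $\mathcal Q$, define

$$\Delta(g,P)=\frac12\Big(\sup_{h\in\mathcal H}\mathbb E[Y_0h(V_0)]-\mathbb E[Y_0g]\Big),\qquad \mathcal R_n(\mathcal Q)=\inf_g\sup_{P\in\mathcal Q}\Delta(g,P).\tag{1}$$

Thus $\Delta$ is the excess probability of error. The supremum over $P$ is taken after the design has been fixed.

Let $\Pi$ be the metric projection onto $\mathcal H$. Given a set $\mathcal T$ of indices whose labels and windows are observed, the proposed predictor is

$$\hat g=\big[\Pi(\lambda\hat m)\big](V_0),\qquad \hat m=\frac{\sum_{i\in\mathcal T}Y_{s_i}K_1(V_i,\cdot)K_{2,\delta}(i)}{\sum_{i\in\mathcal T}K_{2,\delta}(i)},\tag{2}$$

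where $0/0=0$ and

$$K_{2,\delta}(i)=\mathbf 1\{|s_{i+j}-s_i-s_j|\le\delta\ \text{ for all }j\in J\}.$$

The second kernel selects the sites whose neighborhood has nearly the same shape as that of the target. The parameter $\lambda>0$ controls how abruptly the decision responds to the data. The choice of $\mathcal T$, $\delta$ and $\lambda$ is given in Section 5.1.

Throughout, $c$ and $C$ are positive constants. They may depend on the fixed parameters and on the design, but not on $n$ or $P$.

## 3. Large Sample Properties and Assumptions

Let $\rho(t)$ be the supremum of $|\mathrm{Corr}(f,f')|$ over square integrable functions $f$ of $(Z_s)_{s\in S}$ and $f'$ of $(Z_s)_{s\in S'}$, where $S$ and $S'$ are finite sets at distance at least $t$. Fix $a\in(0,1]$ and $\theta\ge0$.

**H1:** The field $(Z_t)$ is strictly stationary.

**H2:** $\mathbb E[\min\{1,d(X_t,X_0)\}]+\mathbb P(Y_t\ne Y_0)\le\Lambda|t|^a$ for all $t$.

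**H3:** $\rho(t)\le\frac12(t/t_0)^{-\theta}$ for all $t\ge t_0$.

The constants $\Lambda,t_0\ge1$ are fixed and sufficiently large in terms of $N$, $J$ and $\epsilon$. We write $\mathcal P$ for the class of laws satisfying **H1** and **H2**, and $\mathcal P_\theta$ for the subclass that also satisfies **H3**.

**Remark 1.** Assumption **H2** holds with $a=1$ for labels obtained by thresholding a smooth Gaussian field. The upper bounds use it only on design (P). No small ball condition is required.

Assumption **H3** with $\theta>0$ implies the polynomial strong mixing condition of Ndiaye et al. (2022), with their function $\psi\equiv1$. See Bradley (1993) for the converse. For $\theta=0$ it requires no decay. Those authors also allow departures from stationarity. Our lower bounds carry over to such larger classes, whereas our upper bounds use **H1**.

Put $D=0$ on design (T) and $D=kN/a$ on design (P), and define

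$$\beta=\min\Big\{\frac1{2+D},\ \frac{1+2\theta/N}{4+D}\Big\},\qquad\theta^*=\frac N{2+D}.$$

The first term is the minimum exactly when $\theta\ge\theta^*$.

**Theorem 1.** *For almost every design of type (T) or (P) and all large $n$,*

$$c\,\hat n^{-\beta}(\log n)^{-3}\le\mathcal R_n(\mathcal P_\theta)\le C\,\hat n^{-\beta}.$$

*The predictor (2) attains the upper bound. If $\theta\ge\theta^*$, the logarithmic factor can be omitted, and the lower bound holds already for fields with a fixed finite range of dependence.*

**Remark 2.** The two terms in $\beta$ have different causes. On design (P), only $M\asymp\hat n\delta^{kN}$ neighborhoods match that of the target to within $\delta$. Balancing the bias $\delta^a$ against $M^{-1/2}$ gives the first term.

The second term has no counterpart in estimation. Under **H3**, the standard deviation of $\hat m$ is $O(M^{-1/2})$ for every $\theta\ge0$. However, the error of $\hat m$ can be negatively correlated with the label to be predicted. Guarding against this costs $n^{-\theta/2}M^{-1/4}$, and Theorem 1 shows that no rule avoids the cost.

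### 3.1. Prediction Without Mixing

**Theorem 2.**

*(i) On design (C), for every $\theta\ge0$ and all large $n$,*

$$c\,\hat n^{-1/2}\le\mathcal R_n(\mathcal P_\theta)\le\mathcal R_n(\mathcal P)\le C\,\hat n^{-1/2}.$$

*(ii) For almost every design of type (T) or (P) and all large $n$,*

$$c\,\hat n^{-1/(4+D)}(\log n)^{-3}\le\mathcal R_n(\mathcal P)\le C\,\hat n^{-1/(4+2D)}(\log n)^2.$$

*In particular, the exponent is exactly $1/4$ on (T) for every $k$, and on (P) for $k=0$.*

**Remark 3.** Theorem 2 does not even assume ergodicity. The exponent falls from $1/2$ to $1/4$ for every fixed $p<1$ or $\epsilon>0$, however slight the irregularity. The two exponents in (ii) differ on (P) when $k\ge1$, and we have not closed that gap. By Theorem 1, the lower bound is sharp once $\rho(t_0)\le1/2$.

## 4. Application to the Regression Issue

In the model $Y_t=r(X_t)+\varepsilon_t$, it is natural to expect that a good estimator of $r$ gives an equally good predictor. This fails even when $r$ is constant. Let

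$$\mathcal R_n^{\rm sq}=\inf_{\hat Y}\sup_{P\in\mathcal P_\theta}\big\{\mathbb E(Y_0-\hat Y)^2-\mathrm{Var}(Y_0)\big\},$$

where $\hat Y$ ranges over all real functions of the data.

**Corollary 1.** *Let $0\le\theta<N/2$. For almost every design of type (T) or (P), the mean $\mathbb EY_0$ can be estimated with mean square error $O(\hat n^{-1})$, uniformly over $\mathcal P_\theta$. Nevertheless, for large $n$,*

$$c\,\hat n^{-1/2-\theta/N}(\log n)^{-6}\le\mathcal R_n^{\rm sq}\le C\,\hat n^{-1/2-\theta/N}.$$

*The lower bound holds already for fields with a constant covariate.*

## 5. Finite Sample Properties

### 5.1. Procedure of Prediction

**Step 1.** Fix an integer $q\ge t_0+2j^*+1$. Let $\mathcal T$ consist of the indices $i\in q\mathbb Z^N$ with $n/2\le|i|\le3n/4$ whose label and window are observed.

**Step 2.** Take $\delta=0$ on (T) and $\delta=\hat n^{-\beta/a}$ on (P). Compute $M=\sum_{i\in\mathcal T}K_{2,\delta}(i)$.

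**Step 3.** Compute (2) with $\lambda=M^{1/4}n^{\theta/2}$.

### 5.2. Bounds for a Given Design

The following two bounds do not use the way in which the design was generated. By the sites of window $i$ we mean $s_{i+j}$, $j\in J_0$.

**Proposition 1.** *Assume **H1**–**H3**. Suppose that the site sets of the $M\ge1$ windows selected in (2) are at mutual distance at least $t_0$, and at distance at least $t$ from the sites of window $0$. Then*

$$\Delta(\hat g,P)\le C\big(\delta^a+M^{-1/2}+\lambda^{-1}+\lambda\rho(t)M^{-1/2}\big).$$

Without mixing we use a different rule. Define the stationary Hilbert-valued field

$$f_t=Y_t\,\Phi\big(X_t,(Z_{t+s_j})_{j\in J}\big),\qquad\|f_t\|\le1.$$

For a finite set $\mathcal S\subset\mathbb R^N$ and $u\in\mathcal S$, let $A_u=|\mathcal S|^{-1}\sum_{t\in\mathcal S-u}f_t$. These averages are not observable.

**Proposition 2.** *Assume **H1**. Let $\hat A_u$, $u\in\mathcal S$, be Hilbert-valued functions of the data, and let*

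$$\tilde g=\frac1{|\mathcal S|}\sum_{u\in\mathcal S}[\Pi(\lambda\hat A_u)](V_0).$$

*Then*

$$\Delta(\tilde g,P)\le\frac{B^2}{4\lambda}+\frac\lambda{2|\mathcal S|}\sum_{u\in\mathcal S}\mathbb E\|\hat A_u-A_u\|.$$

Both propositions rest on the stability of a regularized rule, an idea developed for independent data by Bousquet & Elisseeff (2002).

## 6. Conclusion

The amount of mixing needed for spatial prediction depends on the design. A complete grid needs none. A thinned or perturbed grid attains its best rate exactly when $\theta\ge N/(2+D)$, and Theorem 1 gives the exact exponent below that value. On a perturbed grid, each neighbor used by the benchmark also adds $N$ geometric dimensions to the problem. The logarithmic factors, adaptation to $a$ and $\theta$, and the gap in Remark 3 remain open.

## References

Agarwal, A. & Duchi, J. C. (2013), 'The generalization ability of online algorithms for dependent data', *IEEE Transactions on Information Theory* **59**, 573–587.

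Bachoc, F. (2014), 'Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes', *Journal of Multivariate Analysis* **125**, 1–35.

Biau, G. & Cadre, B. (2004), 'Nonparametric spatial prediction', *Statistical Inference for Stochastic Processes* **7**, 327–349.

Bouka, S. (2026), 'Spatial functional k-nearest-neighbour regression under polynomial dependence', arXiv:2610.02921.

Bousquet, O. & Elisseeff, A. (2002), 'Stability and generalization', *Journal of Machine Learning Research* **2**, 499–526.

Bradley, R. C. (1992), 'On the spectral density and asymptotic normality of weakly dependent random fields', *Journal of Theoretical Probability* **5**, 355–373.

Bradley, R. C. (1993), 'Equivalent mixing conditions for random fields', *The Annals of Probability* **21**, 1921–1926.

Cohen, A., Merhav, N. & Weissman, T. (2007), 'Scanning and sequential decision making for multidimensional data, Part I: the noiseless case', *IEEE Transactions on Information Theory* **53**, 3001–3020.

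Dabo-Niang, S., Ternynck, C. & Yao, A.-F. (2016), 'Nonparametric prediction of spatial multivariate data', *Journal of Nonparametric Statistics* **28**, 428–458.

Ferraty, F. & Vieu, P. (2006), *Nonparametric Functional Data Analysis*, Springer.

Juhász, F. (1982), 'The asymptotic behaviour of Lovász' ϑ function for random graphs', *Combinatorica* **2**, 153–155.

Kahane, J.-P. (1985), *Some Random Series of Functions*, 2nd edn, Cambridge University Press.

Kamae, T. & Mendès France, M. (1978), 'Van der Corput's difference theorem', *Israel Journal of Mathematics* **31**, 335–342.

Kolmogorov, A. N. & Rozanov, Y. A. (1960), 'On strong mixing conditions for stationary Gaussian processes', *Theory of Probability and its Applications* **5**, 204–208.

Matheron, G. (1968), Modèle séquentiel de partition aléatoire, Technical report, Centre de Morphologie Mathématique, Fontainebleau.

Matolcsi, M. & Ruzsa, I. Z. (2014), 'Difference sets and positive exponential sums I. General properties', *Journal of Fourier Analysis and Applications* **20**, 17–41.

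Mohri, M. & Rostamizadeh, A. (2010), 'Stability bounds for stationary φ-mixing and β-mixing processes', *Journal of Machine Learning Research* **11**, 789–814.

Morvai, G., Yakowitz, S. & Györfi, L. (1996), 'Nonparametric inference for ergodic, stationary time series', *The Annals of Statistics* **24**, 370–379.

Ndiaye, M., Dabo-Niang, S. & Ngom, P. (2022), 'Nonparametric prediction for spatial dependent functional data under fixed sampling design', *Revista Colombiana de Estadística* **45**(2), 391–428.

Siviero, E., Chautru, E. & Clémençon, S. (2024), 'A statistical learning view of simple kriging', *TEST* **33**, 271–296.

Ternynck, C. (2014), 'Spatial regression estimation for functional data with spatial dependency', *Journal de la Société Française de Statistique* **155**(2).

Younso, A. (2017), 'On the consistency of a new kernel rule for spatially dependent data', *Statistics & Probability Letters* **131**.

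## Appendix A. Proofs of the Results

### Appendix A.1. Some Preliminary Results for the Proofs

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the design, conditionally on $(s_j)_{j\in J}$. Call an index $i$ *regular* if $|i|>2j^*$. For such an index the sets $J_0$, $i+J_0$ and $-i+J_0$ are disjoint. On design (P), put

$$\epsilon_0=\tfrac12\min_{j\in J_0}(\epsilon-|U_j|),$$

which is almost surely positive.

The minimax risks are nonincreasing in $n$, so it suffices to bound them when $n$ is a power of two. For nonnegative functions $\Xi_n$ of the design, Markov's inequality and the Borel–Cantelli lemma give, almost surely,

$$\Xi_n\le(\log n)^2\,\mathbf E\Xi_n\quad\text{for all large powers of two }n.\tag{3}$$

For a finite signed measure or an integrable function $\nu$, let $\|\nu\|_F$ be the supremum of the modulus of its Fourier transform. Let $\|\nu\|_1$ be its total variation.

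**Lemma 1.** *The map $\Pi$ is 1-Lipschitz. For every $x$ and every $h\in\mathcal H$,*

$$\langle x,\Pi(\lambda x)\rangle\ge\langle x,h\rangle-B^2/(2\lambda).$$

*Proof.* The first claim holds for any projection onto a closed convex set. The second follows because $\Pi(\lambda x)$ maximizes $\langle x,h\rangle-\|h\|^2/(2\lambda)$ over $\mathcal H$. □

**Lemma 2** (after Bradley, 1992). *Let $\zeta,\zeta'$ be centered Hilbert-valued functions of the field on finite sets at distance at least $t$. Then*

$$|\mathbb E\langle\zeta,\zeta'\rangle|\le\rho(t)\big(\mathbb E\|\zeta\|^2\,\mathbb E\|\zeta'\|^2\big)^{1/2}.$$

*If $\rho(t_0)\le1/2$ and the centered variables $\zeta_i$ depend on finite sets at mutual distance at least $t_0$, then $\mathbb E\|\sum\zeta_i\|^2\le3\sum\mathbb E\|\zeta_i\|^2$.*

*Proof.* For the first claim, expand in an orthonormal basis and use the Cauchy–Schwarz inequality. For the second, split the sum into two subsums $S_+$ and $S_-$, and put $Q=\mathbb E\|S_+\|^2+\mathbb E\|S_-\|^2$. The first claim gives

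$$\mathbb E\|S_++S_-\|^2\le\tfrac32Q\le3\,\mathbb E\|S_+-S_-\|^2.$$

Now average over all splittings. □

**Lemma 3** (a Salem–Zygmund bound; see Kahane, 1985, Chapter 6). *Let $\nu_i$ be finitely many random signed measures with mean zero, carried by $\delta\{-L,\dots,L\}^N$, with $L\ge2$. Suppose that each depends on a bounded number of members of an independent family, and that each member is used by a bounded number of the $\nu_i$. Then*

$$\mathbf E\Big\|\sum_i\nu_i\Big\|_F\le C\Big(\log L\sum_i\mathbf E\|\nu_i\|_1^2\Big)^{1/2}.$$

*Proof.* Greedy coloring divides the $\nu_i$ into a bounded number of classes of independent variables. Within a class, symmetrization introduces independent signs at the cost of a factor $2$. By Bernstein's inequality for derivatives, the supremum of a trigonometric polynomial of degree $L$ is at most twice its maximum on a fixed net of $(CL)^N$ points. Apply the sub-Gaussian maximal inequality on this net, conditionally on the $\nu_i$, and then Jensen's inequality. □

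The next two lemmas supply the ingredients of the lower bounds. Put $r_0=\epsilon/8$, with the convention $\epsilon=1/8$ on (C) and (T). Let $\varphi_x$ be the uniform density on $x+[-r_0/2,r_0/2]^N$.

**Lemma 4.** *Let $b,b'$ be bounded real functions supported in $[-2n,2n]^N$, with $b$ even almost everywhere, and suppose that*

$$\|b\|_F+\|b'\|_F\le\eta_n:=\tfrac14(3n)^{-\theta}.\tag{4}$$

*There is a continuous, stationary, centered Gaussian field $(G,G')$, with variances at most $2r_0^{-N}$, having the following properties.*

*(a) If $|x'-x|>r_0$, then $\mathrm{Cov}(G(x),G(x'))$ and $\mathrm{Cov}(G(x),G'(x'))$ are weighted averages of $b$ and $b'$, respectively, over $x'-x+[-r_0,r_0]^N$.*

*(b) Its maximal correlation between finite sets at distance more than $r_0$ is at most $2\eta_n$. It is zero at distance more than $2n+r_0$.*

*Proof.* On pairs $\phi=(\phi_1,\phi_2)$ in $L^2(\mathbb R^N)^2$, consider the quadratic form

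$$\|\phi\|^2+\iint b(t'-t)\phi_1(t)\phi_1(t')\,dt\,dt'+2\iint b'(t'-t)\phi_1(t)\phi_2(t')\,dt\,dt'.$$

It is translation invariant. By Plancherel's theorem, its operator differs from the identity by at most $\eta_n$ in norm. It is therefore the variance of a centered Gaussian process $\mathbb W(\phi)$, linear in $\phi$.

Put $G(x)=\mathbb W(\varphi_x,0)$ and $G'(x)=\mathbb W(0,\varphi_x)$. Their increments have variance $O(|x-x'|)$, so continuous versions exist. Property (a) is immediate.

If $\phi$ and $\phi'$ have disjoint supports, the correlation of $\mathbb W(\phi)$ and $\mathbb W(\phi')$ is at most $\eta_n/(1-\eta_n)\le2\eta_n$. It vanishes if the supports are more than $2n$ apart. For jointly Gaussian families, maximal correlation equals the largest correlation of linear combinations (Kolmogorov & Rozanov, 1960). This proves (b). □

Let $J'$ be either $\emptyset$ or $J$, and put $J_0'=J'\cup\{0\}$. For points $y=(y_j)_{j\in J_0'}$ of $\mathbb R^N$, define

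$$\kappa_\delta(y)=\prod_{l=1}^N\Big(1-\frac{\max_jy_j^{(l)}-\min_jy_j^{(l)}}\delta\Big)_+.$$

This is the probability that a uniformly shifted cubic grid of mesh $\delta$ puts all the $y_j$ in one cell. It equals $1$ when $J'=\emptyset$.

**Lemma 5.** *Let $\alpha_0\in\mathbb R$ and $|\alpha_1|,|\mu|\le1$. There is a random map $w=(w^j)_{j\in J_0'}$ from $\mathbb R^N$ to $\{-1,1\}^{J_0'}$, with law measurable in these parameters, such that for all $y$ and all signs $e_j$,*

$$\mathbb P\big(w^j(y_j)=e_j\ \text{for all }j\big)=2^{-|J_0'|}\Big(1+\tfrac18\sin\big(\alpha_0+\alpha_1\kappa_1(y)+\mu\kappa_\delta(y)\big)\prod_je_j\Big).\tag{5}$$

*Moreover,*

$$\mathbb P(w(t)\ne w(t'))\le N|t-t'|+|\mu|\min\{1,N|t-t'|/\delta\}.\tag{6}$$

*Proof.* Put $p_{lm}=\frac18\sin^{(l+m)}(\alpha_0)\,\alpha_1^l\mu^m/(l!\,m!)$ for $l,m\ge0$. Then $\sum|p_{lm}|\le e^2/8<1$.

With probability $|p_{lm}|$, superimpose $l$ grids of mesh $1$ and $m$ grids of mesh $\delta$, with independent uniform shifts. On each resulting cell, independently, let $w$ be a constant vector, uniform among the sign vectors whose product is the sign of $p_{lm}$. With the remaining probability, let $w$ be a single uniform sign vector.

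Given $(l,m)$, the $y_j$ lie in one cell with probability $\kappa_1(y)^l\kappa_\delta(y)^m$. If they do not, each cell contributes a proper subset of its coordinates, and the values read are independent and uniform. Hence the probability in (5) is

$$2^{-|J_0'|}\Big(1+\sum_{l,m}p_{lm}\kappa_1(y)^l\kappa_\delta(y)^m\prod_je_j\Big),$$

and Taylor's formula gives (5).

A grid of mesh $\delta$ separates $t$ from $t'$ with probability at most $\min\{1,N|t-t'|/\delta\}$. Since $\sum l|p_{lm}|\le1$ and $\sum m|p_{lm}|\le|\mu|$, (6) follows. □

### Appendix A.2. Proofs

#### Appendix A.2.1. Proof of Propositions 1 and 2

Put $m=\mathbb Ef_0$. Then $Y_0h(V_0)=\langle f_0,h\rangle$, and the supremum in (1) is $\sup_h\langle m,h\rangle$.

*Proposition 1.* For each selected index, **H1**, **H2** and the Lipschitz property of $\Phi$ give $\mathbb E\|Y_{s_i}\Phi(V_i)-f_{s_i}\|\le C\delta^a$. Together with Lemma 2, this yields

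$$\|\mathbb E\hat m-m\|\le C\delta^a,\qquad\mathbb E\|\hat m-\mathbb E\hat m\|^2\le3/M.$$

Let $\hat h=\Pi(\lambda\hat m)$ and write

$$\mathbb E[Y_0\hat g]=\mathbb E\langle m,\hat h\rangle+\mathbb E\langle f_0-m,\hat h-\mathbb E\hat h\rangle.$$

By Lemma 1, the first term is at least $\sup_h\langle m,h\rangle-B^2/(2\lambda)-2B\,\mathbb E\|\hat m-m\|$. Also,

$$\mathbb E\|\hat h-\mathbb E\hat h\|^2\le\mathbb E\|\hat h-\Pi(\lambda\mathbb E\hat m)\|^2\le3\lambda^2/M.$$

By Lemma 2, the second term is therefore at least $-\rho(t)\lambda\sqrt{3/M}$. □

*Proposition 2.* Put $A=|\mathcal S|^{-1}\sum_{t\in\mathcal S}f_t$. By stationarity, $(f_0,A_u)$ has the law of $(f_u,A)$. Hence, by Lemma 1,

$$\frac1{|\mathcal S|}\sum_{u\in\mathcal S}\mathbb E\langle f_0,\Pi(\lambda A_u)\rangle=\mathbb E\langle A,\Pi(\lambda A)\rangle\ge\sup_h\langle m,h\rangle-\frac{B^2}{2\lambda}.$$

Replacing $A_u$ by $\hat A_u$ changes the corresponding expectation by at most $\lambda\,\mathbb E\|\hat A_u-A_u\|$. □

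#### Appendix A.2.2. Proof of the Upper Bounds in Theorems 1 and 2

*Theorem 1.* There are of order $\hat n$ candidate indices in Step 1. For large $n$ their windows satisfy the conditions of Proposition 1 with $t=n/4$, and they are selected independently under $\mathbf P$.

On (T), the probability of selection is $p^{k+1}$. On (P), for $\delta\le\epsilon_0$, it is at least $\mathbf P(|U_i|\le\epsilon_0)(\delta/\epsilon)^{kN}$. Since $D\beta<1$, Chernoff's bound and the Borel–Cantelli lemma give $M\ge c\,\hat n^{1-D\beta}$ for all large $n$, almost surely. Proposition 1 then gives

$$\Delta(\hat g,P)\le C\big(\hat n^{-\beta}+\hat n^{-(1-D\beta)/2}+\hat n^{-\theta/(2N)-(1-D\beta)/4}\big).$$

Each term is at most $\hat n^{-\beta}$, by the definition of $\beta$.

*Theorem 2.* On (C) and (T), take $\mathcal S=\{0,\dots,\lfloor n/2\rfloor\}^N$. For a regular index $t=i$, let $\iota_t$ indicate that all sites of $i+J_0$ are retained. Its mean $\pi$ is $1$ on (C) and $p^{k+1}$ on (T).

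On (P), choose $\delta\le\epsilon_0$ with $1/\delta$ an integer and $\delta^a\asymp\hat n^{-1/(2+D)}$. Take

$$\mathcal S=\{0,\dots,\lfloor n/2\rfloor\}^N+(\delta\mathbb Z\cap[0,\epsilon_0])^N.$$

Each $t\in\mathcal S-u$ is within $\epsilon_0$ of a unique lattice point $i=i(t)$. If $i$ is regular, put

$$\iota_t=\mathbf 1\{s_{i+j}\in t+s_j+[0,\delta)^N\ \text{ for all }j\in J_0\}.$$

By the choice of $\epsilon_0$, its mean is $\pi=(\delta/2\epsilon)^{(k+1)N}$. Thus $\pi|\mathcal S|\asymp\hat n\delta^{kN}$.

In all three cases, let $\sum'$ run over the $t\in\mathcal S-u$ for which $i(t)$ is regular. This omits a proportion $O(1/\hat n)$ of the points. Define

$$\hat A_u=\frac1{\pi|\mathcal S|}{\sum}'\,\iota_t\,Y_{s_{i(t)}}\Phi(V_{i(t)}),$$

and let $\nu_u$ be the signed measure with mass $(\iota_t-\pi)/(\pi|\mathcal S|)$ at each of these points.

By Herglotz's theorem, $t\mapsto\mathbb E\langle f_0,f_t\rangle$, restricted to the grid carrying $\nu_u$, is the Fourier transform of a positive measure of mass at most $1$. Hence $\mathbb E\|\int f_t\,\nu_u(dt)\|^2\le\|\nu_u\|_F^2$. It follows that, for every $P\in\mathcal P$,

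$$\mathbb E\|\hat A_u-A_u\|\le\frac C{\hat n}+\|\nu_u\|_F+\frac{C\delta^a}{\pi|\mathcal S|}{\sum}'\iota_t.\tag{7}$$

The last term comes from **H2** and is present only on (P).

On (C) we have $\nu_u=0$. Proposition 2 with $\lambda=\hat n^{1/2}$ then gives the upper bound in (i).

On (T) and (P), group the atoms of $\nu_u$ according to $i(t)$. At most one $\iota_t$ in each group equals $1$. The expected squared total variations of the groups therefore sum to at most $4/(\pi|\mathcal S|)$. By Lemma 3, the right side of (7) has $\mathbf E$-expectation at most $C\hat n^{-1/(2+D)}\sqrt{\log n}$.

That side does not depend on $P$. Apply (3) to its average over $u$, and optimize $\lambda$ in Proposition 2. This gives the upper bound in (ii). □

#### Appendix A.2.3. A Family of Fields for the Lower Bounds

We take $J'=\emptyset$, or else $J'=J$ on design (P) with $k\ge1$. Fix $\delta\in(0,1]$ and $\bar\kappa\in[0,1/2]$. Let $(G,G')$ be either identically zero or a field given by Lemma 4. Let $\bar G'$ be $G'/\log n$ clipped to $[-1,1]$. For $|\mu|\le\delta^a$, we define a law $P_\mu$ as follows.

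We use the dead leaves model of Matheron (1968). Take a unit-rate Poisson process on $\mathbb R^N\times(0,\infty)$, independent of $(G,G')$. Each of its points is a *leaf* $\ell$: a cube of side $r_0$ with center $x_\ell$, together with an arrival time. Let $\ell(t)$ be the first leaf that covers $t$.

Using independent random marks, attach to each leaf a map $w_\ell$ from Lemma 5, with parameters

$$\alpha_0=G(x_\ell)+\bar G'(x_\ell)-\bar\kappa\mu,\qquad\alpha_1=-\bar G'(x_\ell),\qquad\mu.$$

Put $w(t)=w_{\ell(t)}(t-x_{\ell(t)})$. Identify $\{-1,1\}^{J'}$ with a fixed set of points of $\mathcal E$ at positive mutual distances, and define

$$Y_t=w^0(t),\qquad X_t=\big(w^j(t-s_j)\big)_{j\in J'}.$$

When $J'=\emptyset$, the covariate is constant.

**Lemma 6.** *For large $n$, we have $P_\mu\in\mathcal P_\theta$.*

*Proof.* The construction is stationary. The first leaf covering $0$ or $t$ covers both, except with probability at most $2N|t|/r_0$. By (6) and $|\mu|\le\delta^a$, for $|t|\le1$,

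$$\mathbb P(w(t)\ne w(0))\le(2N/r_0+2N)|t|^a.$$

This gives **H2** for $\Lambda$ large enough.

The field on a set $S$ depends only on the marked leaves, and on the values of $(G,G')$, within distance $j^*+1$ of $S$. Let $f,f'$ be functions of the field on finite sets at distance at least $t_0\ge2j^*+3$. Condition on the marked Poisson process. The conditional means of $f$ and $f'$ depend on disjoint parts of that process, so they are independent. The conditional covariance is controlled by Lemma 4(b).

The Cauchy–Schwarz inequality now gives $\rho(t)\le2\eta_n=\frac12(3n)^{-\theta}$ for $t\ge t_0$, and $\rho(t)=0$ for $t\ge3n$. This implies **H3**. □

We next describe the information in the data. If $J'=\emptyset$, let $\mathcal I$ be the set of indices of $\mathcal O_n$. Otherwise let $\mathcal I=\{i:0<|i|\le n+j^*\}$. For $i\in\mathcal I\cup\{0\}$, put

$$y_{ij}=s_{i+j}-s_j,\qquad y_i=(y_{ij})_{j\in J_0'},\qquad W_i=\big(w^j(y_{ij})\big)_{j\in J_0'}.$$

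Then $W_0=w(0)$, and the data are a function of $(W_i)_{i\in\mathcal I}$ and $(w^j(0))_{j\in J'}$. Write

$$x_i=x_{\ell(s_i)},\qquad\omega_i=1-\kappa_1(y_i),\qquad\xi_i=\kappa_\delta(y_i)-\bar\kappa,$$

and define

$$T_i=G(x_i)+\omega_i\bar G'(x_i)+\xi_i\mu.\tag{8}$$

In particular, $T_0=G(x_0)+(1-\bar\kappa)\mu$.

Since $|y_{ij}-i|\le1/4$, no leaf covers points belonging to two different indices $i$. Given the unmarked leaves and $(G,G')$, the vectors $W_i$ are therefore independent. By (5), there are two cases.

- If all the $\ell(y_{ij})$ coincide, as they do for $i=0$, then $W_i$ has density $1+\frac18\sin(T_i)\prod_je_j$ with respect to the uniform law.
- Otherwise $W_i$ is uniform.

Let $g$ be any rule. Integrating over $W_0$ gives

$$\mathbb E_\mu[Y_0g]=\tfrac18\,\mathbb E_\mu\big[\sin(T_0)\,\Psi\big((W_i)_{i\in\mathcal I}\big)\big].\tag{9}$$

Here $\Psi$ is the average of $g\prod_{j\in J'}e_j$ over uniform values $e_j$ of the $w^j(0)$, $j\in J'$. It does not depend on $\mu$, and $|\Psi|\le1$.

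Finally, consider the benchmark. The window $V_0$ takes values in a fixed finite set, and $X_{s_j}$ reveals $w^j(0)$. So $\chi=\prod_{j\in J'}w^j(0)$ is a function of $V_0$. By strict positive definiteness, there is $c_0>0$ such that $c_0\chi$ and $-c_0\chi$ both extend to members of $\mathcal H$. Since $G(x_0)$ is a centered Gaussian variable with bounded variance,

$$\sup_{h\in\mathcal H}\mathbb E_\mu[Y_0h(V_0)]\ge c_0|\mathbb E_\mu[Y_0\chi]|=\frac{c_0}8e^{-\mathrm{Var}\,G(0)/2}\,\big|\sin((1-\bar\kappa)\mu)\big|\ge c|\mu|.\tag{10}$$

#### Appendix A.2.4. Proof of the Lower Bound With Exponent $1/(2+D)$

We include design (C), with $D=0$. Take $G=G'=0$ and $\bar\kappa=0$, so that the fields have a fixed finite range of dependence. If $D=0$, take $J'=\emptyset$ and $\delta=1$. If $D>0$, take $J'=J$ and $\delta^a=\hat n^{-1/(2+D)}$.

Almost surely, for large $n$,

$$\#\{i\in\mathcal I:\kappa_\delta(y_i)>0\}\le C\hat n^{2/(2+D)}.$$

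This is trivial if $D=0$. Otherwise each regular index is counted with probability at most $C\delta^{kN}$. These events fall into a bounded number of independent families, so Chernoff's bound applies.

Compare the values $\mu=\pm\mu_0$, where $\mu_0=c_1\hat n^{-1/(2+D)}$ and $0<c_1\le1$. Given the leaves, the Kullback–Leibler divergence between the two laws of $(W_i)_{i\in\mathcal I}$ is at most

$$C\mu_0^2\sum_{i\in\mathcal I}\kappa_\delta(y_i)^2\le Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $c_0/2$.

By (9), the average of $\mathbb E_\mu[Y_0g]$ over the two values is at most $\frac{c_0}{16}\sin\mu_0$. By (10), the benchmark is at least $\frac{c_0}8\sin\mu_0$ for each of them. Hence

$$\mathcal R_n(\mathcal P_\theta)\ge c\,\hat n^{-1/(2+D)}.$$

This completes the proof of Theorem 2(i), and of Theorem 1 for $\theta\ge\theta^*$. □

#### Appendix A.2.5. Proof of the Lower Bound for $\theta<\theta^*$

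We give $\mu$ a Gaussian prior. We then choose the dependence so that it cancels the covariance that $\mu$ creates between the target and each observation.

**Lemma 7.** *Suppose that $n^{-C}\le\gamma\le\delta^{2a}(\log n)^{-6}$, and that $b,b'$ satisfy the conditions of Lemma 4. Suppose also that, for each $i\in\mathcal I$, they are constant on $s_i+[-2r_0,2r_0]^N$, with values $b_i,b_i'$ such that*

$$b_i+\frac{\omega_ib_i'}{\log n}+\gamma(1-\bar\kappa)\xi_i=0.\tag{11}$$

*Let $\mu$ be an independent $\mathcal N(0,\gamma)$ variable clipped to $[-\delta^a,\delta^a]$. Then the prior average of $\mathbb E_\mu[Y_0g]$ is $o(\gamma)$, uniformly over all rules $g$. Consequently, $\mathcal R_n(\mathcal P_\theta)\ge c\sqrt\gamma$ for large $n$.*

*Proof.* The conditional law of $(W_i)_{i\in\mathcal I}$ depends only on the leaves and on $(T_i)_{i\in\mathcal I}$. Thus in (9) we may replace $\Psi$ by a function of the leaves and of $(T_i)_{i\in\mathcal I}$. This function is defined for all real values of the $T_i$ and is bounded by $1$.

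Let $T_i^\circ$ be defined by (8) without clipping $\mu$ or $G'/\log n$. Gaussian tail bounds show that $T_i^\circ=T_i$ for all $i\in\mathcal I\cup\{0\}$, except with probability $C\hat n\exp(-c\log^2n)=o(\gamma)$.

Given the leaves, the $T_i^\circ$ are jointly Gaussian and centered. Since $|x_i-x_0-s_i|\le r_0$, Lemma 4(a) shows that $\mathrm{Cov}(T_0^\circ,T_i^\circ)$ is the left side of (11), which is zero. Hence $T_0^\circ$ is conditionally independent of $(T_i^\circ)_{i\in\mathcal I}$.

As $\sin T_0^\circ$ has conditional mean zero, the first claim follows. The second follows from (10), because $\mathbb E|\mu|\ge c\sqrt\gamma$. □

It remains to solve (11) subject to (4). This is where the irregularity of the design is used.

*Case 1: design (T) or (P), with $J'=\emptyset$.* Take $\delta=1$, $\bar\kappa=0$, $b'=0$ and

$$\gamma=\hat n^{-1/2-\theta/N}(\log n)^{-6}.$$

Equation (11) asks that $b=-\gamma$ near every observed site. Define the symmetric set

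$$\mathcal A=\{z\in r_0\mathbb Z^N:\ |z-s|\le3r_0\text{ for some }s\in\mathcal O_n\cup(-\mathcal O_n)\},$$

and put $\pi_z=\mathbf P(z\in\mathcal A)$.

We have $\pi_z=1$ for a bounded number of points, those near $\pm s_j$ with $j\in J$. For every other point, $\pi_z\le1-(1-p)^2$ on (T), and $\pi_z\le2(3/8)^N<1/2$ on (P). On the cube $z+[-r_0/2,r_0/2)^N$, let $b$ take the value

$$b(z)=\begin{cases}-\gamma,&z\in\mathcal A,\\ \gamma\pi_z/(1-\pi_z),&z\notin\mathcal A.\end{cases}$$

Then $b$ is even almost everywhere and (11) holds.

The coefficients $b(z)$ are $O(\gamma)$, and only $O(\hat n)$ of them can be nonzero. Each has mean zero unless $\pi_z=1$. Each depends only on the two sites with indices $\pm i$, where $i$ is the lattice point nearest to $z$. The norm $\|b\|_F$ is at most that of the discrete measure with these coefficients. Lemma 3 and (3) give

$$\|b\|_F\le C\gamma\sqrt{\hat n}\,(\log n)^{5/2}=o(n^{-\theta}).$$

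So (4) holds, and Lemma 7 yields

$$\mathcal R_n(\mathcal P_\theta)\ge c\,\hat n^{-1/4-\theta/(2N)}(\log n)^{-3}.$$

This is the required bound when $D=0$.

*Case 2: design (P) with $k\ge1$, and $J'=J$.* Here $\beta=(1+2\theta/N)/(4+D)$. Put

$$\delta^a=\hat n^{-\beta},\qquad\gamma=\hat n^{-2\beta}(\log n)^{-6},\qquad M=\hat n\delta^{kN}.$$

Then $M\to\infty$ and $\gamma\sqrt M=n^{-\theta}(\log n)^{-6}$.

Let $\bar\kappa$ be the common value of $\mathbf E\kappa_\delta(y_i)$ over regular indices $i$. For any $i\neq0$, put

$$\sigma_i=\max_{j\in J}|y_{ij}-y_{i0}|=\max_{j\in J}|U_{i+j}-U_i-U_j|.$$

Almost surely, every $\sigma_i$ is positive. We have $\omega_i\ge\sigma_i$, and $\kappa_\delta(y_i)=0$ unless $\sigma_i<\delta$.

For regular $i$, we have $\mathbf P(\sigma_i\le x)\le Cx^{kN}$. Put $\omega_i^*=\max(\omega_i,1/\hat n)$. Since $kN\ge2$, it follows that

$$\bar\kappa\le C\delta^{kN},\qquad\mathbf E\xi_i=0,\qquad\mathbf E\xi_i^2\le C\delta^{kN},\qquad\mathbf E(\omega_i^*)^{-2}\le C\log n.\tag{12}$$

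In particular, $\bar\kappa\le1/2$ for large $n$. The probability that $\omega_i<1/\hat n$ for some regular $i\in\mathcal I$ is $O(1/\hat n)$, which is summable. So, almost surely, $\omega_i^*=\omega_i$ throughout $\mathcal I$ for large $n$.

Put $\gamma'=\gamma(1-\bar\kappa)$. For $i\in\mathcal I$, let $b$ and $b'$ take the following values on $i+[-1/2,1/2)^N$, and let both vanish elsewhere:

$$b_i=-\gamma'(\xi_i+\xi_{-i}),\qquad b_i'=\gamma'\,\frac{\xi_{-i}\log n}{\omega_i^*}.$$

The term $\xi_{-i}$ makes $b$ even, and the second Gaussian field removes its effect. Indeed, the left side of (11) is

$$-\gamma'(\xi_i+\xi_{-i})+\gamma'\xi_{-i}+\gamma'\xi_i=0.$$

For regular $i$, the variables $\xi_{-i}$ and $\omega_i^*$ are independent under $\mathbf P$, so both $b_i$ and $b_i'$ have mean zero. They depend only on the displacements with indices in $\pm i+J_0$. The finitely many other indices contribute $O(\gamma\log n)$ to the Fourier norms. Lemma 3, (12) and (3) give

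$$\|b\|_F+\|b'\|_F\le C\gamma\sqrt M(\log n)^4=o(n^{-\theta}).$$

So (4) holds, and Lemma 7 gives $\mathcal R_n(\mathcal P_\theta)\ge c\,\hat n^{-\beta}(\log n)^{-3}$.

This completes the proof of Theorem 1. The lower bound in Theorem 2(ii) is the case $\theta=0$, since $\mathcal P_0\subset\mathcal P$. □

#### Appendix A.2.6. Proof of Corollary 1

Let $\bar Y$ be the mean of the labels at the $M\asymp\hat n$ indices of Step 1. By Lemma 2, $\mathrm{Var}(\bar Y)\le3/M$, which is the claim about estimation. The same lemma gives

$$\mathbb E(Y_0-\bar Y)^2-\mathrm{Var}(Y_0)=\mathrm{Var}(\bar Y)-2\,\mathrm{Cov}(Y_0,\bar Y)\le\frac3M+2\rho(n/4)\sqrt{\frac3M}.$$

Since $\theta<N/2$, this is the stated upper bound.

For the lower bound, use the fields and the prior of Case 1. We may suppose that $|\hat Y|\le1$, because clipping reduces the loss. By Lemma 7, the prior average of

$$\mathbb E_\mu(Y_0-\hat Y)^2\ge1-2\,\mathbb E_\mu[Y_0\hat Y]$$

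is at least $1-o(\gamma)$. On the other hand, $\chi=1$ in (10), so

$$\mathrm{Var}_\mu(Y_0)=1-(\mathbb E_\mu Y_0)^2\le1-c\mu^2.$$

Averaging over the prior gives $\mathcal R_n^{\rm sq}\ge c\gamma=c\,\hat n^{-1/2-\theta/N}(\log n)^{-6}$. □
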